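# Mining Minimal Process Graphs from Full Logs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a workflow log *full* if every execution contains every activity exactly once. Agrawal, Gunopulos and Leymann showed that a full log has a unique conformal process graph with the fewest edges, and that their algorithm finds it in $O(n^2m)$ time for $n$ activities and $m \ge n$ executions. We give a short proof that relies on no outside result and identifies all the conformal graphs of such a log. We also show that their theorems for more general logs are false as stated, because a log that skips activities may have no conformal graph. For logs in which no execution repeats an activity, one extra step makes their general algorithm find an acyclic conformal graph whenever one exists, in the original $O(mn^3)$ time.

## 1 Introduction

A workflow log records the order in which the activities of a business process were carried out in past executions. From this record one would like to recover a directed graph that describes the process. Agrawal, Gunopulos and Leymann [AGL98] ask for a *conformal* graph: one that shows every dependency in the log, invents no other, and admits every recorded execution.

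They state three theorems on finding such graphs. The minimality theorem (their Theorem 4) concerns full logs, and says that a one-pass algorithm finds the unique conformal graph with the fewest edges. Their Theorems 5 and 6 give up minimality and claim a conformal graph when activities may be skipped or repeated.

**Contribution** We prove the minimality theorem at full strength by trapping every conformal graph between two sets of edges. Let $P$ be the set of pairs $(u,v)$ such that $u$ comes before $v$ in every execution of a full log. Let $C$ be the set of those pairs of $P$ for which no single activity lies between $u$ and $v$ in every execution. We show that

$$G \text{ is conformal} \iff C \subseteq G \subseteq P.$$

Existence, minimality and uniqueness can all be read off this equivalence.

The proof in [AGL98] passes through an intermediate class of "dependency graphs", uses three lemmas about logs, and takes the uniqueness and computation of transitive reductions from [AGU72]. Ours needs no intermediate class and no comparison of the executions admitted by different graphs. It uses one elementary lemma, proved here, and the reduction step becomes a loop over triples.

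Theorems 5 and 6 of [AGL98] cannot be proved as stated. We give a log of an acyclic process, with six activities and three executions, that has no conformal graph. For logs without repeated activities, the same lemma then determines when an acyclic conformal graph exists and shows how to find one.

**Related research** The closest work is [AGL98], which supplies the model and both algorithms below, and contains the only earlier proof of the minimality theorem that we know. Our first step, identifying dependency in a full log with precedence in every execution, has the content of their Lemma 1. We obtain it directly from transitivity.

The order theory we use is classical. Intersections of linear orders were studied by Dushnik and Miller [DM41]. Our Lemma 1 is the standard fact that a finite order is generated by its Hasse diagram, which is the acyclic case of transitive reduction [AGU72]. Pei et al. [PWL+06] mine partial orders from strings directly in reduced form, and Watanabe et al. [WHP+23] obtain the partial order of a workflow by intersecting its traces. Golani and Pinter [GP03] study the mining problem when activities occupy time intervals. What we add is the direct characterization of conformal graphs, together with the counterexample and the repair, which we have not seen elsewhere.

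**Organization of the paper** Section 2 fixes the model. Section 3 proves the minimality theorem. Section 4, on which that proof does not depend, treats logs that skip activities. Section 5 is a summary.

## 2 Process model

Let $V$ be a set of $n$ activities, among them an initiating activity $s$ and a terminating activity $t \ne s$. Graphs are directed, have no self-loops, and are identified with their edge sets. A *process graph* is a graph on $V$ whose only source is $s$ and whose only sink is $t$.

We write $G^+$ for the set of pairs $(u,v)$ such that $G$ has a nonempty path from $u$ to $v$. A *transitive reduction* of $G$ is a subgraph with the same closure $G^+$ and as few edges as possible. A *strict order* is a transitive, irreflexive relation.

**Definition 1 (Log)** An *execution* is a list of distinct activities that begins with $s$ and ends with $t$. A *log* consists of $m$ executions that together contain all of $V$. It is *full* if each of them contains all of $V$. An execution *reverses* the pair $(u,v)$ if it contains both activities and lists $v$ before $u$.

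As in [AGL98], activities are instantaneous, which is why an execution can be taken to be a list. We write $G[R]$ for the subgraph of $G$ induced by the activities of an execution $R$.

**Definition 2 (Dependency)** Let $F$ be the set of pairs $(u,v)$ such that some execution lists $u$ before $v$ and none reverses $(u,v)$. Activity $v$ *follows* $u$ if $(u,v) \in F^+$. The set of *dependencies* is

$$P = \{(u,v) \in F^+ : (v,u) \notin F^+\}.$$

Distinct activities $u,v$ are *independent* if neither $(u,v)$ nor $(v,u)$ is in $P$.

Being the asymmetric part of a transitive relation, $P$ is a strict order. The pairs $(s,v)$ with $v \ne s$ and $(u,t)$ with $u \ne t$ lie in $F$. They also lie in $P$, since no edge of $F$ enters $s$ or leaves $t$.

**Definition 3 (Conformal graph)** A process graph $G$ is *conformal* with a log if it satisfies:

1. *Dependency completeness*: $P \subseteq G^+$.
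2. *Irredundancy*: no path of $G$ joins two independent activities.
3. *Execution completeness*: for each execution $R$ in the log, every activity of $R$ is reachable from $s$ in $G[R]$, and $R$ reverses no edge of $G$.

Note that a graph with $G^+ = P$ is automatically an acyclic process graph satisfying conditions 1 and 2.

These are Definitions 3, 4, 6 and 7 of [AGL98] in relational notation. (Their requirement that $G[R]$ be connected follows from reachability.) The original wording leaves two points open.

- Condition 3 can also be read as forbidding $R$ to reverse any pair of $G^+$. We call this the *strict reading*. Our theorems cover both readings.
- Two activities that never occur together could be said to follow each other vacuously. The algorithms and proofs of [AGL98] do not treat them so, and neither do we. The point does not arise in Theorems 2 and 3 below, where every two activities occur together.

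**Problem statement.** Given a log, find a conformal graph, if possible one with the fewest edges. The time bounds of [AGL98] are stated under the standing assumption $m \gg n$. We need at most $m \ge n$.

## 3 Finding the minimal graph

Let $Q$ be a strict order. A pair $(u,v) \in Q$ is *covering* if there is no $w$ with $(u,w), (w,v) \in Q$. Write $\operatorname{cov}(Q)$ for the set of covering pairs, and put $C = \operatorname{cov}(P)$.

**Lemma 1** *Let $Q$ be a strict order on a finite set, and let $G \subseteq Q$. Then $G^+ = Q$ if and only if $\operatorname{cov}(Q) \subseteq G$.*

**Proof:** By transitivity, $G^+ \subseteq Q$. Hence a path of $G$ joining a covering pair has no inner vertex, so $G^+ = Q$ forces $\operatorname{cov}(Q) \subseteq G$.

Conversely, given $(u,v) \in Q$, take a longest path from $u$ to $v$ in the finite acyclic graph $Q$. Each of its edges is covering, or a vertex could be inserted. So this path lies in $G$ whenever $\operatorname{cov}(Q) \subseteq G$. □

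**Algorithm 1 (Special DAG, from [AGL98])** *The input is a full log.*

1. *Begin with no edges.*
2. *Insert $(u,v)$ whenever an execution lists $u$ before $v$.*
3. *Delete all pairs of opposite edges.*
4. *Output the transitive reduction of what remains.*

**Theorem 2 (Minimality theorem)** *For a full log, a graph $G$ is conformal if and only if $C \subseteq G \subseteq P$. Hence $C$ is the unique conformal graph with the fewest edges. Algorithm 1 outputs $C$ in $O(n^2m + n^3)$ time, which is $O(n^2m)$ for $m \ge n$.*

**Proof:** As the log is full, $F$ consists of the pairs $(u,v)$ with $u$ before $v$ in every execution. This is a strict order, so $P = F$. Thus a pair of distinct activities is in $P$ exactly when no execution reverses it.

If $G$ is conformal, condition 3 gives $G \subseteq P$. Condition 1 then gives $G^+ = P$, and Lemma 1 gives $C \subseteq G$.

If $C \subseteq G \subseteq P$, Lemma 1 gives $G^+ = P$, so only condition 3 needs checking. It holds in either reading: $G[R] = G$ for every execution $R$, the set $P$ contains $(s,v)$ for all $v \ne s$, and no pair of $P$ is reversed.

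Steps 1–3 build $F = P$ in a Boolean matrix in $O(n^2m)$ time. By Lemma 1 its transitive reduction is $C$. We find $C$ by running through the $n^3$ triples $(u,w,v)$ and deleting $(u,v)$ from a copy of $P$ whenever $(u,w), (w,v) \in P$. □

**Example 1** For the log $\{sabct,\ sbcat,\ sbact\}$ we have $C = \{(s,a), (s,b), (b,c), (a,t), (c,t)\}$. The other pairs of $P$ are $(s,c)$, $(b,t)$ and $(s,t)$. The log therefore has exactly eight conformal graphs.

## 4 Finding graphs when activities are skipped

Theorem 5 of [AGL98] states that the following algorithm computes a conformal graph for any log of an acyclic process, in $O(mn^3)$ time.

**Algorithm 2 (General DAG, from [AGL98])** *The input is a log, not necessarily full.*

1. *Build $F$ by steps 1–3 of Algorithm 1.*
2. *Delete each edge whose ends lie in one strongly connected component of $F$. Call the result $D$.*
3. *Output the union $H$, over all executions $R$, of the transitive reductions of the graphs $D[R]$.*

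No algorithm can meet that guarantee.

**Theorem 3** *The log $\{sabct,\ scadt,\ sdbt\}$ consists of executions of an acyclic process. Under either reading, no graph, acyclic or not, is conformal with it.*

**Proof:** All three executions satisfy condition 3, in the strict reading, for the process graph with edges $(s,x)$ and $(x,t)$ for $x \in \{a,b,c,d\}$.

The pairs of $F$ among $a,b,c,d$ are

$$(a,b),\quad (a,d),\quad (b,c),\quad (c,d),\quad (d,b).$$

The last three form a cycle, so $b,c,d$ are pairwise independent. Also $c$ follows $a$ through $b$, while $a$ follows only $s$. So $(a,c) \in P$, and a conformal graph must have a path from $a$ to $c$.

Let $(x,c)$ be the last edge of this path. The vertex $x$ is not the source $s$, which cannot be reached from $a$, and it is not the sink $t$. By irredundancy it is neither $b$ nor $d$. So $x = a$. But $scadt$ reverses $(a,c)$, contrary to condition 3. □

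Repeating these executions makes $m$ as large as we like. The same log refutes Theorem 6 of [AGL98], which allows each activity to appear up to $k$ times and so includes this case.

We now show that adding the edges of $C$ to $H$ recovers the guarantee whenever an acyclic graph can meet it. Here $P$ is given by Definition 2, and need no longer equal $F$.

**Lemma 4** *Algorithm 2 runs in $O(mn^3)$ time. Its graphs satisfy $H \subseteq D = F \cap P$, and $H[R]^+ = D[R]^+$ for every execution $R$.*

**Proof:** An edge $(u,v) \in F$ joins two different components exactly when $(v,u) \notin F^+$. So $D = F \cap P$, which is acyclic. By Lemma 1, the transitive reduction of $D[R]$ is $\operatorname{cov}(D[R]^+)$. The graph $H[R]$ contains this reduction and is contained in $D[R]$, so all three have the same closure.

After building $F$, the algorithm needs $m+1$ closures and $m$ loops over triples. The closure of a graph on $n$ vertices can be computed in $O(n^3)$ time [War62]. □

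**Theorem 5** *For a log in which no execution repeats an activity, the following are equivalent.*

*(a) Some acyclic graph is conformal.*

*(b) No execution reverses a pair of $C$ (in the strict reading, a pair of $P$).*

*(c) The graph $H \cup C$ is acyclic and conformal.*

*When they hold, $H$ itself is conformal if and only if $C \subseteq F$. Testing (b) and computing $H \cup C$ take $O(mn^3)$ time.*

**Proof:** Suppose $G$ is acyclic and conformal, and let $(u,v) \in G^+$. By condition 2, either $(u,v)$ or $(v,u)$ is in $P$. By condition 1, the latter would close a cycle. So $G^+ \subseteq P$, and condition 1 makes this an equality. Lemma 1 gives $C \subseteq G$, and condition 3 gives (b).

Suppose (b) holds. Since $C \subseteq H \cup C \subseteq P$, Lemma 1 gives $(H \cup C)^+ = P$, so only condition 3 needs checking. If $v \ne s$ occurs in $R$, then $(s,v) \in D[R]$, so $v$ is reachable from $s$ in $H[R]$ by Lemma 4. No edge of $H \subseteq F$ is reversed, and (b) excludes all the other forbidden reversals. This proves (c), which implies (a).

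If $H$ is conformal, the first paragraph applied to the acyclic graph $H$ gives $C \subseteq H \subseteq F$. Conversely, let $C \subseteq F$. Each pair of $C$ then lies in some $D[R]$, and hence in $H^+$. So $H^+ = P$, and Lemma 1 gives $C \subseteq H$. Thus $H = H \cup C$, which is conformal by (c).

Beyond Algorithm 2, we need $O(n^3)$ time to compute $P$ and $C$, and $O(n^2m)$ time to test (b). □

**Example 2** Up to renaming, the log $\{sabt,\ sbct,\ scdt,\ sdbt\}$ is Example 7 of [AGL98]. Its graph $F$ contains $(a,b)$ and the cycle $b \to c \to d \to b$, and each of $b,c,d$ depends on $a$. Algorithm 2 deletes the cycle, leaving no path from $a$ to $c$ or to $d$. So $H$ is not conformal, although (b) holds. Adding $C$ supplies the edges $(a,c)$ and $(a,d)$, and the result is conformal.

## 5 Summary

The conformal graphs of a full log are exactly the graphs that lie between the order common to its executions and the covering pairs of that order. This gives the minimality theorem of [AGL98], including uniqueness and, for $m \ge n$, the $O(n^2m)$ time bound.

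When activities may be skipped, a conformal graph need not exist. Adding the covering pairs to the output of the general algorithm gives an acyclic conformal graph whenever there is one. We do not claim that this graph has the fewest edges, and we offer no repair for executions that repeat activities.
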